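\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\no}[1]{\Vert #1\Vert_1}
\DeclareMathOperator{\spark}{spark}
\DeclareMathOperator{\hgt}{ht}

\begin{document}

\title{Compressed Sensing Using Array Code Matrices:\\ What Lies Beyond the Girth Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parity check matrix $H(q,l)$ of an array code, with $q$ prime, has dimensions $lq\times q^2$ and girth six. The girth guarantees that basis pursuit recovers all vectors with fewer than $l$ nonzero components. In this paper we ask how much more this particular matrix can recover, and show that the answer depends on the decoder. Basis pursuit fails on some vector with $6l+3$ nonzero components, and no stable decoder goes beyond $O(l)$. In contrast, the measurements determine every vector with up to $c\min\{l^{4/3},q\}$ nonzero components, where $c>0$ is an absolute constant. Hence the spark has the largest possible order, namely $q$, as soon as $l\geq q^{3/4}$. Moreover, basis pursuit itself recovers every \textit{nonnegative} vector with up to $c\min\{l^{7/6},\sqrt{lq}\}$ nonzero components. To our knowledge, these are the first bounds for these matrices that are superlinear in $l$ when $q$ is polynomial in $l$. Both are false for other matrices with the same dimensions, degrees and girth. The proof places the support of a sparse null vector on a plane curve of low degree, and then shows that too few chords of the curve have slopes in an arithmetic progression.
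\end{abstract}

\section{Introduction}

In compressed sensing, a vector $f\in\R^n$ with at most $k$ nonzero components is to be found from $m<n$ linear measurements $Af$. The usual decoder is basis pursuit, which returns a solution of
\begin{equation}\label{eq:bp}
\min_g \no{g}\quad\mbox{s.t.}\quad Ag=Af .
\end{equation}
Lotfi and Vidyasagar \cite{LV} propose to take for $A$ the array code matrix $H(q,l)$, which is binary and has $m=lq$ rows, $n=q^2$ columns and $l$ ones in each column. They prove robust recovery for $k<l$. They also show that, among binary matrices satisfying their sufficient condition, $H(q,l)$ has nearly the fewest rows.

The sufficient condition uses only the column weight and the girth. It therefore leaves open what the matrix itself can do. The matrix $H(q,l)$ computes the sums of a function on the plane $\F_q^2$ along all lines with slopes $0,1,\ldots,l-1$, and the girth does not register that these slopes are consecutive. Does this arithmetic structure allow more than $l$ components to be recovered?

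Let $k_1$ be the largest sparsity count up to which basis pursuit recovers all vectors, let $k_+$ be the same quantity for nonnegative vectors, and let $k_0$ be the largest sparsity count up to which vectors are determined by their measurements. It is shown here that, for every prime $q$ and every $2\leq l<q$,
\[
l-1\leq k_1\leq 6l+2,\qquad
k_+\geq c\min\{l^{7/6},\sqrt{lq}\},\qquad
k_0\geq c\min\{l^{4/3},q\}.
\]
Thus the guarantee of \cite{LV} has the correct order for signed vectors and stable decoders, while for the other two problems it is too small by a power of $l$. Since $k_0<q$, the last bound has the correct order whenever $l\geq q^{3/4}$.

The paper is organized as follows. Section \ref{sec:back} contains definitions and a review of earlier work. In Section \ref{sec:nsp} we determine the order of $k_1$ by constructing a concentrated null vector. The next two sections prepare for the main result. In Section \ref{sec:curves} it is shown that a sparse null vector is supported on a curve of low degree, and in Section \ref{sec:inc} we prove an incidence bound for such curves in characteristic $q$. These are combined in Section \ref{sec:spark} to bound $k_0$ and $k_+$. Section \ref{sec:disc} describes what remains open.

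\section{Background}\label{sec:back}

\subsection{Notions of Sparse Recovery}

A vector is $k$-sparse if it has at most $k$ nonzero components. We write $\sigma_k(f)$ for the $\ell_1$-distance from $f$ to the set of $k$-sparse vectors, and say that basis pursuit \textit{recovers} $f$ if $f$ is the only solution of \eqref{eq:bp}.

\begin{definition}
The \textbf{spark} of $A$ is the smallest number of linearly dependent columns of $A$. A decoder $\Delta:\R^m\to\R^n$ is \textbf{stable of order $k$} with constant $C$ if $\no{\Delta(Af)-f}\leq C\sigma_k(f)$ for all $f\in\R^n$.
\end{definition}

The matrix $A$ is injective on $k$-sparse vectors if and only if $2k<\spark(A)$. Basis pursuit recovers all $k$-sparse vectors if and only if the null space property holds \cite[Theorem 4.5]{FR}, that is,
\begin{equation}\label{eq:nsp}
\no{v_S}<\no{v_{S^c}}\quad\mbox{whenever } Av=0,\ v\neq0,\ |S|\leq k .
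\end{equation}

\subsection{Array Code Matrices as Line Sums}

Throughout, $q$ is prime and $2\leq l<q$. The matrix $H(q,l)$, which goes back to \cite{Fan}, has blocks $P^{ti}$ for $0\leq t<l$ and $0\leq i<q$, where $P$ is the cyclic shift of order $q$. Label column $y$ of block column $i$ by the point $(-i,y)\in\F_q^2$. Then row $z$ of block row $t$ is the indicator function of the line $y=tx+z$. So the null vectors are the functions on $\F_q^2$ that sum to zero on every line with slope in $\{0,\ldots,l-1\}$.

The following bounds are known or elementary:
\begin{equation}\label{eq:easy}
2l\leq\spark H(q,l)\leq\min\{2q,\,l^3\}.
\end{equation}
The lower bound follows from the inequality $|v_i|\leq\no{v}/(2l)$ for null vectors \cite[Theorem 2]{LX}. For the upper bound, the difference of the indicator functions of two vertical lines is a null vector. So is the array of coefficients of $\prod_{t<l}(1-UV^t)$, with exponents read modulo $q$. It is nonzero and has at most $\sum_{i=0}^l(i(l-i)+1)\leq l^3$ terms.

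\begin{example}\label{ex:group}
Suppose $l$ divides $q-1$, and let $G\subseteq\F_q^*$ be the subgroup of order $l$. Use the slopes $t\in-G$ in place of $0,\ldots,l-1$. The dimensions and degrees are unchanged, and two columns still have inner product at most one. The map $(x,y)\mapsto y-tx$ sends each of $G\times\{0\}$ and $\{0\}\times G$ bijectively to $G$. Hence these two sets have the same measurements, the spark equals $2l$, and $k_0=k_+=k_1=l-1$. Any substantial improvement of the lower bound in \eqref{eq:easy} must therefore use the choice of slopes.
\end{example}

\subsection{Worst-Case Recovery from Line Sums: A Review}

The bound $k_1\geq l-1$ follows from \cite{LX}, and its robust form is \cite[Theorem 9]{LV}. Lower bounds on the spark of matrices from finite geometries are given in \cite{XLJZ}. The spark and the null space property of some tomographic matrices with a few directions are examined in \cite{DPSS}. For $H(q,l)$ with $q$ polynomial in $l$, we know of no earlier superlinear lower bound on the spark. We also know of no earlier upper bound on $k_1$ of order $l$.

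More is known in the lattice $\Z^2$. Alpers and Larman \cite{AL} study the smallest sets that are not determined by their line sums. The recent paper \cite{Quad} shows that, for large $k$, every lattice set of at most $k$ points is determined by its line sums in any $\lceil(3+\epsilon)\sqrt k\rceil$ directions. Its exponent is better than ours, but it is a result in characteristic zero. The standard way of lifting a configuration from $\F_q^2$ to $\Z^2$ needs $q$ to be exponentially large in the number of points, and Example \ref{ex:group} shows that the corresponding statement modulo $q$ is false.

Three ideas used below come from earlier work. The principle that a small set which is dependent for polynomials of high degree lies on a curve of low degree belongs to Cayley--Bacharach theory \cite{EP,EGH}. The use of translates of a curve to turn additive structure into incidences is due to Elekes, Nathanson and Ruzsa \cite{ENR}. The third idea is to interpolate with the unknown direction of a curve as an additional variable. We recall it from work in 2026 on list decoding of Reed--Solomon codes over prime fields (Brakensiek, Chen, Putterman, Zhang and Zheng; Jeronimo) and on the Szemer\'edi--Trotter theorem over arbitrary fields (Lewko). These last attributions are from memory; see \cite{Zhu} for an account of the coding results. No novelty is claimed for Theorem \ref{thm:inc} when both curves are lines. We need it for curves of growing degree, and give a full proof.

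\subsection{Facts About Plane Curves}

Let $K$ be the algebraic closure of $\F_q$. The polynomials of degree at most $r$, restricted to an irreducible curve of degree $d$ in $K^2$, form a space of dimension
\[
h_d(r)=\sum_{i=1}^{r+1}\min\{i,d\}.
\]
This formula shows that
\begin{equation}\label{eq:hilb}
h_d(r+d)>rd,\qquad h_d(3r)\leq9h_d(r),\qquad h_d(r)\geq dr/2\ \mbox{ if } r\geq d .
\end{equation}
We also use the following classical fact; see \cite{EGH}. It holds in every characteristic, because the Koszul resolution of a complete intersection of degrees $d,d'$ in the projective plane gives $H^1(\mathcal I(r))=0$ for $r\geq d+d'-2$.

\begin{lemma}\label{lem:ci}
Suppose $F,G\in K[x,y]$ are coprime and have degrees $d,d'\geq1$. Then every $K$-valued function on their common zeros agrees there with a polynomial of degree at most $d+d'-2$.
\end{lemma}

For places and divisors of function fields in one variable we refer to \cite{Sti}.

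\section{Null Space Property of Array Code Matrices}\label{sec:nsp}

In this section it is shown that stable recovery stops at a constant multiple of $l$. The reason is that consecutive slopes leave a rectangle of frequencies unobserved.

\begin{theorem}\label{thm:bp}
For the matrix $H(q,l)$ we have $l-1\leq k_1\leq6l+2$. Moreover, if any decoder is stable of order $k$ with constant $C$, then $k\leq(2R+1)^2l$, where $R=\lceil1.2(C+2)\rceil$.
\end{theorem}

\begin{proof}
Only the upper bounds are new. Let $\psi(\theta)=(\sin\pi\theta/\pi\theta)^2$, and for $0<\gamma\leq1/2$ let $\phi_\gamma(x)=\gamma\psi(\gamma x)$, $x\in\Z$. These are the Fourier coefficients of $\max\{0,1-|\xi|/\gamma\}$ on $[-1/2,1/2]$, so they sum to one. Define on $\Z^2$
\[
g(x,y)=(-1)^x\phi_{0.3}(x)\,\phi_{0.4/l}(y).
\]
Its Fourier series $\hat g(\xi,\eta)$ vanishes unless $|\xi-1/2|<0.3$ and $|\eta|<0.4/l$ modulo one. The sequence of line sums $z\mapsto\sum_xg(x,tx+z)$ has Fourier series $\hat g(-t\eta,\eta)$, which is identically zero for integers $|t|\leq l/2$. Let $v$ be obtained by summing $g$ over the fibers of
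\[
(x,y)\mapsto(x,\,y+\lfloor l/2\rfloor x)\bmod q .
\]
Then $v$ is a null vector of $H(q,l)$.

Consider the box $|x|\leq R$, $|y|\leq Rl$, with $R=1$ for the first claim. If $q\leq2Rl$, the desired bound follows from $\spark H(q,l)\leq2q$. Otherwise the box maps injectively onto a set $S\subseteq\F_q^2$. If $\epsilon$ is the sum of $|g|$ outside the box, then
\begin{equation}\label{eq:box}
\no{v_S}-\no{v_{S^c}}\geq1-2\epsilon,\qquad\no{v_{S^c}}\leq\epsilon .
\end{equation}

Let $R=1$ and $\gamma=0.4/l$. The sum $\sum_{|y|\leq l}\phi_\gamma(y)$ exceeds the trapezoidal sum for $\int_{-0.4}^{0.4}\psi$ by $\gamma\psi(0.4)>0.5\gamma$. Since $|\psi''|\leq2\pi^2/3$, the error of the trapezoidal sum is less than $0.5\gamma^2$. Therefore
\[
1-\epsilon\geq0.3\,(1+2\psi(0.3))\int_{-0.4}^{0.4}\psi>0.742\times0.675>\tfrac12 .
\]
So \eqref{eq:nsp} fails for a set of size $6l+3$.

For the second claim, $\psi(\theta)\leq(\pi\theta)^{-2}$ gives
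\[
\epsilon\leq\frac2{\pi^2R}\left(\frac1{0.3}+\frac1{0.4}\right)<\frac{1.2}R\leq\frac1{C+2}.
\]
Hence $\no{v}>C\no{v_{S^c}}$ by \eqref{eq:box}. A stable decoder has $\Delta(0)=0$, so that $\no{v}\leq C\sigma_k(v)$. It follows that $k<|S|\leq(2R+1)^2l$.
\end{proof}

\section{Sparse Null Vectors and Plane Curves}\label{sec:curves}

The null vector just constructed is concentrated, but it is not sparse. We now study exactly sparse null vectors, and for this purpose we take their values modulo $q$.

\begin{theorem}\label{thm:curve}
Suppose $v:\F_q^2\to\F_q$ is nonzero and sums to zero on every line with slope in $\{0,\ldots,l-1\}$. Suppose its support $S$ has size $N\leq\min\{q,l^2/32\}$. Then $S$ is covered by distinct irreducible curves $C_1,C_2,\ldots\subseteq K^2$, of degrees $e_1,e_2,\ldots$, such that:
\begin{enumerate}
\item $|S\cap C_i|\geq e_il/2$ for every $i$.
\item The total degree $e=\sum_ie_i$ is at most $2N/l$.
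\item $C_1$ is neither a vertical line nor the graph of a polynomial in $x$ of degree at least two.
\end{enumerate}
\end{theorem}

\begin{proof}
For $g\in K[x,y]$ define $\Lambda(g)=\sum_{a\in S}v(a)g(a)$. Let $r$ be the least degree of a polynomial with $\Lambda(g)\neq0$. A product of $N-1$ linear factors isolates one point of $S$, so $r<q$. Consequently
\[
\Lambda\big((y-tx)^r\big)=\sum_{i=0}^r\binom ri(-t)^i\Lambda(x^iy^{r-i})
\]
is a nonzero polynomial in $t$. It vanishes at $t=0,\ldots,l-1$, because $(y-tx)^r$ is constant on lines of slope $t$. Therefore
\begin{equation}\label{eq:moment}
\Lambda(x^py^{r-p})\neq0\quad\mbox{for some } p \mbox{ with } l\leq p\leq r .
\end{equation}

Let $F$ be a nonzero polynomial of least degree that vanishes on $S$. Counting coefficients shows that its degree $e$ satisfies $e\leq\sqrt{2N}\leq l/4$. By minimality, $F$ is a product of distinct irreducible factors $F_i$, which define the curves $C_i$. Let $S_i$ be the set of points of $S$ at which $F/F_i\neq0$. These sets are disjoint, $S_i\subseteq C_i$, and $S_i$ is nonempty by minimality.

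Put $\lambda=l-2e\geq l/2$, and suppose that $|S_i|\leq\lambda e_i$. By \eqref{eq:hilb}, some polynomial of degree at most $\lambda+e_i$ vanishes on $S_i$ and is not divisible by $F_i$. By Lemma \ref{lem:ci}, some $g$ of degree at most $\lambda+2e_i-2$ is nonzero at exactly one point of $S_i$. Then $\Lambda(gF/F_i)\neq0$, although
\[
\deg(gF/F_i)\leq\lambda+e_i+e-2<l\leq r .
\]
This contradiction shows that $|S_i|>\lambda e_i$. Item 1 follows, and summing over $i$ gives Item 2.

Finally, suppose every $C_i$ is of a type excluded in Item 3. Then the homogeneous part of top degree of $F$ is $\alpha x^e$ with $\alpha\neq0$. Since $\Lambda$ vanishes in degrees below $r$,
\[
0=\Lambda(x^{p-e}y^{r-p}F)=\alpha\Lambda(x^py^{r-p}),
\]
which contradicts \eqref{eq:moment}. Item 3 follows after renumbering.
\end{proof}

\textbf{Remark:} Item 3 is essential. The chord of the parabola $y=x^2$ between abscissas $x$ and $x'$ has slope $x+x'$. So $l$ points of this curve can have on the order of $l^2$ chords with slopes in $\{0,\ldots,l-1\}$. The same is true of two vertical lines. Such curves cannot be ruled out by counting chords.

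\section{An Incidence Bound for Slopes}\label{sec:inc}

For points $a=(x_a,y_a)$ and $b=(x_b,y_b)$ with $x_a\neq x_b$, define
\[
s(a,b)=\frac{y_a-y_b}{x_a-x_b},\qquad u(a,b)=\frac1{x_a-x_b}.
\]
When either point is fixed, $(1:s:u)=(x_a-x_b:y_a-y_b:1)$ is a projective change of coordinates in the other. We call $(a,z)$ and $(b,j)$ in $K^2\times K$ \textbf{incident} if $x_a\neq x_b$ and $z=s(a,b)+j$.

\begin{theorem}\label{thm:inc}
Suppose $X,Y\subseteq K^2$ are irreducible curves of degrees $d,d'$. Suppose $X$ is not a vertical line and, in case $X=Y$, it is not the graph of a polynomial in $x$. Let $\cP\subseteq X\times K$ have at most $M$ elements. Let $\cR\subseteq Y\times K$ involve at most $J$ points $b$, each with at most $J$ values $j$. Suppose every element of $\cR$ is incident with at least $\kappa$ elements of $\cP$, where
\begin{equation}\label{eq:hyp}
\kappa>3d,\qquad\kappa^2\leq dM,\qquad\max\{d,d'\}\leq M/\kappa<q/217 .
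\end{equation}
Then, with $C_0=1.2\times10^6$,
\[
|\cR|\leq C_0\,\frac{dd'M}{\kappa^2}\left(J+\frac M\kappa\right).
\]
\end{theorem}

The proof rests on three lemmas, which share the following notation. Put
\[
\beta=\lceil648\,dM/\kappa^2\rceil,\qquad B=\lfloor\kappa\beta/(3d)\rfloor .
\]
By \eqref{eq:hyp}, we have $\beta\leq649\,dM/\kappa^2$ and $108M/\kappa\leq\kappa\beta/(6d)\leq B\leq217M/\kappa$. Hence
\begin{equation}\label{eq:par}
d\leq B<q,\qquad dB^2\geq18\beta M,\qquad d(2B+\beta)<\kappa\beta .
\end{equation}
Let $E=K(X)$ and $L=K(X\times Y)$, with coordinate functions $x_a,y_a$ on $X$ and $x_b,y_b$ on $Y$. We regard $L$ as a function field in one variable over $E$. Note that $x_a$ is transcendental over $K$, and that $s,u\in L$.

\begin{lemma}\label{lem:interp}
There is a nonzero $Q(a,b,z)\in L[z]$ of degree at most $B$ in $z$, whose coefficients are polynomials over $E$ of degree at most $\beta$ in $(s,u)$, such that
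\begin{equation}\label{eq:vanish}
Q\big(a,b,s(a,b)+j\big)=0\ \mbox{ in } E,\quad\mbox{for all }(b,j)\in\cR .
\end{equation}
\end{lemma}

\begin{proof}
Among the monomials of degree at most $\beta$ in $(s,u)$, choose $h_{d'}(\beta)$ that are linearly independent over $E$. Multiply them by the powers $1,z,\ldots,z^B$ and by a basis of the polynomials of degree at most $B$ on $X$. The products are linearly independent over $K$, and by \eqref{eq:hilb} and \eqref{eq:par} there are more than
\[
\tfrac12dB^2h_{d'}(\beta)\geq9\beta Mh_{d'}(\beta)
\]
of them. We seek $Q$ in their span over $K$.

For each $(a_0,z_0)\in\cP$, choose a place of $E$ centered at $a_0$, with local parameter $\tau$. Write $a=a_0+(\xi,\eta)$ with $\xi,\eta\in\tau K[[\tau]]$. For a point $b\in Y$ with $x_b\neq x_{a_0}$, put $s_0=s(a_0,b)$ and $u_0=u(a_0,b)$. Then
\[
u=\frac{u_0}{1+\xi u_0},\qquad s=\frac{s_0+\eta u_0}{1+\xi u_0}.
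\]
Substitute these, together with $z=z_0+s-s_0$, into $Q$. The coefficient of $\tau^i$ in $u$ or $s$ is a polynomial in $(s_0,u_0)$ of degree at most $i+1$. The coefficient of $\tau^i$ in $z$ has degree at most $2i$, since it is constant for $i=0$. So the coefficient of $\tau^i$ in $Q$ has degree at most $\beta+2i$.

We require these coefficients to vanish for all $i<\beta$ and all such $b$. The points $(s_0,u_0)$, if there are any, lie on an irreducible curve of degree $d'$. Hence this amounts to at most $\beta h_{d'}(3\beta)\leq9\beta h_{d'}(\beta)$ linear conditions for each element of $\cP$, and a nonzero solution $Q$ exists.

Now fix $(b,j)\in\cR$. The left side of \eqref{eq:vanish} vanishes to order at least $\beta$ at $\kappa$ or more distinct places of $E$. The poles of $x_a,y_a$ are bounded by one divisor of degree $d$, and those of $s(\cdot,b),u(\cdot,b)$ by another. So the left side has at most $dB+d(B+\beta)<\kappa\beta$ poles, and it is zero.
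\end{proof}

Since $d<q$, the extension $E/K(x_a)$ is separable, and $D=d/dx_a$ is a derivation of $E$. Extend it to $L$ by setting $D=0$ on $K(Y)$, and to $L[z]$ by setting
\[
Dz=Ds=u\,(Dy_a-s).
\]
The places $w$ of $L/E$, identified with their valuations, are the closed points of the smooth projective model of $Y$ after extension of scalars to $E$. The derivation $D$ preserves each ring $\mathcal O\otimes_KE$, where $\mathcal O$ is an affine coordinate ring of that model. Hence it preserves every valuation ring, and $w(Dc)\geq w(c)-1$ for all $c\in L$. Call $w$ \textit{constant} if it comes from a place of $K(Y)$. Such a place has residue field $E$ and a uniformizer in $K(Y)$. Therefore $w(Dc)\geq w(c)$ at a constant place, and reduction at $w$ commutes with $D$.

For nonzero $Z\in L[z]$, let $w(Z)$ be the least valuation of a coefficient, and define
\[
\hgt(Z)=-\sum_w\deg(w)\,w(Z).
\]
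This height is unchanged by scaling, and it is additive under products by Gauss' lemma. If $Z$ is monic, then $w(Z)\leq0$ for all $w$. In particular, heights are nonnegative.

The poles of $s$ and $u$ in $L/E$ are bounded by the divisor of degree $d'$ cut out by the line $x=x_a$. Thus $Ds$ has at most $2d'$ poles, counted with degree and multiplicity. For each $b$ occurring in $\cR$, choose a constant place $w_b$ centered at $b$, with uniformizer $\pi_b\in K(Y)$. The functions $s,u,Ds$ are regular at $w_b$. It follows that
\begin{equation}\label{eq:height}
\hgt(Q)+|\{b:w_b(Q)>0\}|\leq\beta d' .
\end{equation}
Let $Z_b\in E[z]$ be the reduction at $w_b$ of $\pi_b^{-w_b(Z)}Z$. It is nonzero. We say that $Z$ \textbf{carries} $(b,j)\in\cR$ if $s(a,b)+j\in E$ is a root of $Z_b$.

\begin{lemma}\label{lem:res}
Suppose $Z\in L[z]$ is monic and irreducible of degree $\nu$, and $DZ\neq0$. Then $Z$ carries at most $4\nu(\hgt(Z)+d')$ elements of $\cR$.
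\end{lemma}

\begin{proof}
The polynomial $DZ$ has degree less than $\nu$, so it is coprime to $Z$. Their Sylvester matrix, formed with degrees $\nu$ and $\nu-1$, has order $2\nu-1$ and determinant $\rho\neq0$. Put $\mu_w=\min\{w(Z),w(DZ)\}$. Then $w(\rho)\geq(2\nu-1)\mu_w$ at every place.

At $w=w_b$ we have $\mu_w=w(Z)$. Suppose $Z$ carries $n_b$ elements $(b,j)$ with this $b$, so that $n_b\leq\nu$. Differentiating $Z_b(s(a,b)+j)=0$ shows that the corresponding $n_b$ roots of $Z_b$ are also roots of the reduction of $\pi_b^{-\mu_w}DZ$. Their Vandermonde vectors are independent null vectors of the scaled and reduced Sylvester matrix. Hence $w(\rho)\geq(2\nu-1)\mu_w+n_b$. Since $\sum_w\deg(w)w(\rho)=0$, we get
\[
\sum_bn_b\leq-(2\nu-1)\sum_w\deg(w)\,\mu_w .
\]
If $Z=\sum_ic_iz^i$, then $DZ=\sum_i(Dc_i)z^i+Ds\sum_iic_iz^{i-1}$. Here $w(Dc_i)\geq0$ if $w(Z)=0$, and $w(Dc_i)\geq w(Z)-1\geq2w(Z)$ otherwise. Therefore
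\[
-\mu_w\leq-2w(Z)+\max\{0,-w(Ds)\}.
\]
Summing over $w$ gives $\sum_bn_b\leq(2\nu-1)(2\hgt(Z)+2d')$.
\end{proof}

\begin{lemma}\label{lem:inv}
Suppose $Z\in L[z]$ is monic of degree $\nu<q$, and $DZ=0$. Then $\nu\leq\hgt(Z)$.
\end{lemma}

\begin{proof}
We first find a place $w$ such that either $w$ is constant and $w(Ds)\leq-1$, or $w(Ds)\leq-2$.

\textbf{Case (1):} $Y$ is a vertical line, or the graph of a rational function of $x$ that is not a polynomial. Then at some constant place $x_b$ is finite and $y_b$ has a pole. There $u$ is a unit, while $s$ and $Ds$ have poles.

\textbf{Case (2):} $Y$ is any other curve. Let $F_Y$ be its equation. The polynomial $F_Y(x_a,y)$ is irreducible over $K(x_a)$ and has positive degree less than $q$, so its roots are simple. If its only root were $y_a$, then $X=Y$ would be the graph of a rational function. This is excluded by Case (1) and the hypothesis of the theorem. So there is a root $y^*\neq y_a$. At the place corresponding to $(x_a,y^*)$, the function $x_a-x_b$ is a uniformizer and $y_a-y_b$ is a unit. Thus $s$ and $u$ have simple poles, and $Ds$ has a double pole.

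Write $Z=\sum_ic_iz^i$ with $c_\nu=1$. The equation $DZ=0$ says that
\[
Dc_{i-1}=-i\,c_i\,Ds,\qquad1\leq i\leq\nu .
\]
Each such $i$ is nonzero in $K$. In both cases it follows that $w(c_{i-1})\leq w(c_i)-1$. Hence $w(c_0)\leq-\nu$ and $\hgt(Z)\geq\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inc}]
By \eqref{eq:height}, at most $\beta d'J$ elements of $\cR$ have $w_b(Q)>0$. By \eqref{eq:vanish} and Gauss' lemma, every other element is carried by a monic irreducible factor $Z$ of $Q$. The degrees of these factors sum to at most $B<q$, and their heights sum to at most $\beta d'$.

By Lemma \ref{lem:res}, the factors with $DZ\neq0$ carry at most $8B\beta d'$ elements in all. By Lemma \ref{lem:inv}, the factors with $DZ=0$ have total degree at most $\beta d'$, so they carry at most $\beta d'$ elements for each $b$. Altogether,
\[
|\cR|\leq\beta d'(2J+8B)\leq649\,\frac{dd'M}{\kappa^2}\left(2J+1736\,\frac M\kappa\right).\qedhere
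\]
\end{proof}

\section{Lower Bounds on the Spark and Nonnegative Recovery}\label{sec:spark}

We can now prove the main result of the paper.

\begin{theorem}\label{thm:spark}
For every prime $q$ and every $2\leq l<q$,
\[
\spark H(q,l)>\frac1{2000}\min\{l^{4/3},q\}.
\]
The same bound holds for the minimum distance of the code over $\F_q$ with parity check matrix $H(q,l)$.
\end{theorem}

\begin{proof}
A set of columns that is dependent over $\R$ supports an integer null vector with coprime entries, and this vector is nonzero modulo $q$. So it suffices to prove the second statement. Suppose $v$ is a nonzero null vector over $\F_q$ whose support $S$ has size $N\leq\min\{l^{4/3},q\}/2000$.

Each of the $l$ measured lines through a point of $S$ contains another point of $S$. Hence $N>l$, and in particular $l\geq4$. Theorem \ref{thm:curve} applies. Choose $T\subseteq S\cap C_1$ of size $N_1=\lceil e_1l/2\rceil\leq e_1l$. Let $S'=S\setminus C_1$ if $C_1$ is a line, and $S'=S$ otherwise. For $b\in S'$, let $\delta(b)$ be the number of $a\in T$ with $x_a\neq x_b$ and $s(a,b)\in\{0,\ldots,l-1\}$. At most one slope is lost when $C_1$ is a line, so
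\[
\sum_{b\in S'}\delta(b)\geq N_1(l-1).
\]
Put $\kappa_0=N_1l/(4N)$. The points with $\delta(b)<\kappa_0$ contribute at most $N_1l/4$ to this sum. Therefore
\begin{equation}\label{eq:many}
\sum_{\delta(b)\geq\kappa_0}\delta(b)\geq N_1l/2\geq e_1l^2/4 .
\end{equation}

For $\kappa_0\leq\kappa\leq N_1$, let $N(\kappa)$ be the number of $b\in S'$ with $\delta(b)\geq\kappa$. We apply Theorem \ref{thm:inc} with $X=C_1$ and $Y=C_i$, omitting $i=1$ if $C_1$ is a line. These pairs are allowed by Item 3 of Theorem \ref{thm:curve}. Take $M=2N_1l$, $J=N$, and
\[
\cP=T\times\{0,\ldots,2l-2\},\qquad
\cR=\{b\in S'\cap C_i:\delta(b)\geq\kappa\}\times\{0,\ldots,l-1\}.
\]
Because the slopes are consecutive, each $(b,j)\in\cR$ is incident with at least $\delta(b)$ elements of $\cP$. The conditions \eqref{eq:hyp} hold, since
\[
\kappa\geq\frac{e_1l^2}{8N}>3e_1,\qquad
\kappa^2\leq N_1e_1l\leq e_1M,\qquad
e\leq2l\leq\frac M\kappa\leq8N<\frac q{217}.
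\]
Summing the resulting bounds over $i$ and dividing by $l$ gives
\[
N(\kappa)\leq18\,C_0\,e_1eN_1N/\kappa^2 .
\]
Now sum over $\kappa=\kappa_0,2\kappa_0,4\kappa_0,\ldots$, noting that $\delta(b)\leq N_1$ always. Using $e\leq2N/l$, we obtain
\[
\sum_{\delta(b)\geq\kappa_0}\delta(b)\leq\sum_\kappa2\kappa N(\kappa)
\leq\frac{72\,C_0\,e_1eN_1N}{\kappa_0}\leq\frac{576\,C_0\,e_1N^3}{l^2}.
\]
Together with \eqref{eq:many}, this gives $l^4\leq2304\,C_0N^3<(2000N)^3$, contrary to the assumption on $N$.
\end{proof}

For nonnegative vectors, part of this gain is available to basis pursuit.

\begin{theorem}\label{thm:pos}
Suppose $k\leq10^{-6}\min\{l^{7/6},\sqrt{lq}\}$. Then basis pursuit with the matrix $H(q,l)$ recovers every nonnegative $k$-sparse vector.
\end{theorem}

\begin{proof}
Since $k_1\geq l-1$, we may assume that $k\geq l$, and then $l\geq6$. Let $f\geq0$ be $k$-sparse, and let $g$ solve \eqref{eq:bp}. The measurements determine the sum of the components, so $\no{g}\leq\no{f}=\sum_ag(a)$. Thus $g\geq0$, and $g$ vanishes on every measured line that misses the support of $f$. Let $W_t$ be the set of intercepts of the lines of slope $t$ that meet this support. Then $|W_t|\leq k$, and the null vector $f-g$ is supported on
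\[
G=\{(x,y)\in\F_q^2:\ y-tx\in W_t\mbox{ for }0\leq t<l\}.
\]

To bound $|G|$, let $X$ be the $x$-axis and $Y$ the $y$-axis. For $2\leq t<l$ put $a_t=(t/(t-1),0)$, and let $\cP$ consist of the pairs $(a_t,z/t)$ with $z\in W_t$. For a point of $G$, write $z_t=y-tx$, and associate with it the pair $(b,j)=((0,z_0),z_1)$. This correspondence is injective, and
\[
s(a_t,b)+j=\frac{tz_1-(t-1)z_0}t=\frac{z_t}t .
\]
So Theorem \ref{thm:inc} applies with $d=d'=1$, $M=kl$, $J=k$ and $\kappa=l-2\geq l/2$. It gives
\[
|G|\leq12\,C_0k^2/l\leq\frac1{2000}\min\{l^{4/3},q\}.
\]
By Theorem \ref{thm:spark}, $f-g=0$.
\end{proof}

\begin{example}
Let $l=\lceil q^{3/4}\rceil$, so that $m$ is of order $n^{7/8}$. The girth bound guarantees a sparsity count of order $m^{3/7}$. Theorems \ref{thm:bp}, \ref{thm:spark} and \ref{thm:pos}, together with \eqref{eq:easy}, give
\[
k_1=\Theta(m^{3/7}),\qquad k_+=\Omega(m^{1/2}),\qquad k_0=\Theta(m^{4/7}).
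\]
Thus uniqueness persists well beyond the order $\sqrt m$ to which coherence arguments are limited. Adding the remaining block rows, which multiplies $m$ by about $q^{1/4}$, increases $k_0$ by only a bounded factor.
\end{example}

\section{Discussion}\label{sec:disc}

The lower bound of order $k\sqrt n$ on the number of measurements in \cite{LV} concerns a sufficient condition for recovery. Theorem \ref{thm:bp} shows that, for array code matrices, this order is also necessary, for every stable decoder. Theorems \ref{thm:spark} and \ref{thm:pos} show that it is not necessary for uniqueness, or for exact recovery of nonnegative vectors. The null space of $H(q,l)$ therefore contains vectors that are close to being $O(l)$-sparse, although for $1\ll l\ll q$ it contains none that is exactly so.

These results describe one family of matrices. Explicit expander graphs \cite{GUV} give binary matrices with asymptotically fewer rows. Moreover, the constants in Theorems \ref{thm:spark} and \ref{thm:pos} have not been optimized, and they improve on the girth bound only for very large $l$. The constant in Theorem \ref{thm:bp} is meaningful at practical sizes.

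Several questions remain open. For $l$ much smaller than $q^{3/4}$, we have placed the order of the spark only between $l^{4/3}$ and $\min\{l^3,q\}$. The lattice result of \cite{Quad} suggests that $\min\{l^2,q\}$ may be a lower bound. The order of $k_+$ is not determined either. Finally, the proof of Theorem \ref{thm:curve} needs the values of the null vector and the coordinates of the plane to lie in the same field. So it gives no information on the minimum distance of \textit{binary} array codes, for which a superlinear bound would be of interest in coding theory.

\begin{thebibliography}{99}

\bibitem{LV} M. Lotfi and M. Vidyasagar, ``Compressed sensing using binary matrices of nearly optimal dimensions,'' arXiv:1808.03001.

\bibitem{FR} S. Foucart and H. Rauhut, \textit{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{Fan} J. L. Fan, ``Array codes as low-density parity-check codes,'' in \textit{Proc. 2nd Int. Symp. Turbo Codes}, 2000.

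\bibitem{LX} X.-J. Liu and S.-T. Xia, ``Reconstruction guarantee analysis of binary measurement matrices based on girth,'' in \textit{Proc. IEEE Int. Symp. Inf. Theory}, 2013.

\bibitem{XLJZ} S.-T. Xia, X.-J. Liu, Y. Jiang, and H.-T. Zheng, ``Deterministic constructions of binary measurement matrices from finite geometry,'' arXiv:1301.5952.

\bibitem{DPSS} A. Deni\c{t}iu, S. Petra, Cl. Schn\"orr, and Ch. Schn\"orr, ``Phase transitions and cosparse tomographic recovery of compound solid bodies from few projections,'' arXiv:1311.0423.

\bibitem{AL} A. Alpers and D. G. Larman, ``The smallest sets of points not determined by their X-rays,'' \textit{Bull. London Math. Soc.}, vol. 47, 2015.

\bibitem{Quad} ``A quadratic lower bound for lattice sets not determined by their X-rays,'' arXiv:2612.15212, 2026.

\bibitem{EP} Ph. Ellia and Ch. Peskine, ``Groupes de points de $\mathbf P^2$: caract\`ere et position uniforme,'' in \textit{Algebraic Geometry (L'Aquila, 1988)}, Lecture Notes in Math., vol. 1417. Springer, 1990.

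\bibitem{EGH} D. Eisenbud, M. Green, and J. Harris, ``Cayley--Bacharach theorems and conjectures,'' \textit{Bull. Amer. Math. Soc.}, vol. 33, 1996.

\bibitem{ENR} G. Elekes, M. B. Nathanson, and I. Z. Ruzsa, ``Convexity and sumsets,'' \textit{J. Number Theory}, vol. 83, 2000.

\bibitem{Zhu} M. Zhu, ``Superpolynomial lists for Reed--Solomon codes over binary extension fields,'' arXiv:2610.15815, 2026.

\bibitem{Sti} H. Stichtenoth, \textit{Algebraic Function Fields and Codes}, 2nd ed. Springer, 2009.

\bibitem{GUV} V. Guruswami, C. Umans, and S. Vadhan, ``Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes,'' \textit{J. ACM}, vol. 56, 2009.

\end{thebibliography}

\end{document}
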